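\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amssymb}
\usepackage{mathtools}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ball}{\mathcal B}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\sloppy
\title{Asymmetric Compute-and-Forward\\ from a Single Congruence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the asymmetric compute-and-forward theorem of Zhu and Gastpar for real Gaussian networks with any number of users and relays. The lattice is defined by one random congruence, the shaping regions are balls, and each user keeps the coset that contains a randomly drawn channel input. No existence theorem for good lattices is needed. The relays recover exact integer combinations of the codewords with vanishing average error probability.
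\end{abstract}

\section{Introduction}
In compute-and-forward \cite{NG}, a relay recovers an integer combination of lattice codewords from their noisy superposition. Zhu and Gastpar \cite[Thms.~1 and 2]{ZG} showed that transmitters who know the channel can trade rates against each other by scaling their codewords. Their argument relies on chains of nested lattices that are good for both coding and shaping \cite{EZ}. The simplest complete route known to us takes these chains from Ordentlich and Erez \cite{OE}. It still requires proofs of goodness for coding, of goodness for quantization, and of concentration for sums of dithers that are uniform on Voronoi regions. A second route uses nested linear codes, a Markov lemma for such codes, and a limit of discretized channels \cite{Lim}, \cite{Pastore}.

In this note we prove both theorems from two elementary counts and Chebyshev's inequality. The idea is to draw the channel inputs before the codebooks. The inputs are scaled uniform integer points of balls, independent of the lattice, so the equivalent noise is easy to bound. Each user then keeps the lattice coset in which its point fell. This coset is likely to contain many points of the ball, \emph{whatever the lattice}, because the small cells of a partition cover few points. This observation replaces the theory of shaping lattices.

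The ingredients have precedents. Closest is the single-user scheme of Campello, Dadush and Ling \cite[Lemmas 2 and 5]{CDL}, who select the coset of a Gaussian sample and show that it is rarely light. They start from an AWGN-good lattice and use nonuniform messages. We use a finite, uniform version of their selection, for all users at once. Fixing a bin index by conditioning is also the method of \cite{YAG}, and a common linear check on a sum goes back to \cite{KM}. Averaging over congruences is classical \cite{Rogers}, \cite{Loeliger}. Shifted lattices in balls were used in \cite[Sec.~VII]{Wilson} for the sum of two equal-power codewords, through the Minkowski--Hlawka theorem and minimum-angle decoding. Our contribution is the resulting elementary proof of the general theorem.

We write $[1:K]$ for $\{1,\ldots,K\}$. Logarithms are binary and $\log^+x=\max\{\log x,0\}$. The closed ball of radius $s\sqrt n$ about the origin of $\mathbb R^n$ is $\ball(s)$, and $V$ is the volume of $\ball(1)$. Since $\ball(1)$ contains $[-1,1]^n$, we have $V\geq1$. All limits are for $n\to\infty$.

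\section{Problem statement}
The model is that of \cite{ZG}. There are $K$ users and $M$ relays, and relay $m$ observes
\begin{equation*}
\ve y_m=\sum_{k=1}^K h_{mk}\ve x_k+\ve z_m\in\mathbb R^n,
\end{equation*}
where $\ve h_m=[h_{m1},\ldots,h_{mK}]^T$ is real and $\ve z_m$ is standard Gaussian noise, independent of the inputs.

A \emph{lattice code} is the set of points of a lattice in a bounded shaping region. User $k$ has a lattice code $\mathcal C_k$, and the messages $\ve t_k\in\mathcal C_k$ are independent and uniform. The user maps $\ve t_k$ to an input with $\mathbb E\norm{\ve x_k}^2\leq nP$, where $P>0$. Relay $m$ wants
\begin{equation*}
f_m=\sum_{k=1}^K a_{mk}\ve t_k,\qquad \ve a_m=[a_{m1},\ldots,a_{mK}]^T\in\mathbb Z^K.
\end{equation*}
We assume $\ve a_m\neq\ve 0$, as otherwise there is nothing to decode.

A \emph{computation rate tuple} $(R_1,\ldots,R_K)$ of nonnegative numbers is \emph{achievable} if, for every $\delta>0$ and all large $n$, there are such codes with $|\mathcal C_k|\geq2^{nR_k}$ for which the probability that at least one relay errs is below $\delta$. If exactly $\lceil2^{nR_k}\rceil$ messages are wanted, pass to independent uniformly random subsets of that size. This preserves the expected error probability.

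\section{Lattice codes construction}
For a positive integer $q$ and a vector $\ve g\in\mathbb Z^n$, let
\begin{equation*}
\Lambda=\Lambda(\ve g,q):=\{\ve v\in\mathbb Z^n:\ \ve g^T\ve v\equiv0\pmod q\}.
\end{equation*}
This lattice has at most $q$ cosets in $\mathbb Z^n$. We write $Q_\Lambda(\ve x)$ for a point of $\Lambda$ nearest to $\ve x$.

Given positive numbers $\beta_1,\ldots,\beta_K$, put $s_k:=\beta_k\sqrt P$ and $\mathcal S_k:=\mathbb Z^n\cap\ball(s_k)$. The cosets of $\Lambda$ cut $\mathcal S_k$ into at most $q$ nonempty \emph{cells}. User $k$ will be given one cell $\mathcal A_k$ and a fixed point $\ve d_k\in\mathcal A_k$. Its codebook is
\begin{equation}
\mathcal C_k:=\mathcal A_k-\ve d_k=\Lambda\cap(\ball(s_k)-\ve d_k).
\label{eq:codebook}
\end{equation}

We need two standard counts. First, for $\ve c\in\mathbb R^n$ and $s\geq\frac12$,
\begin{equation}
V(s-\tfrac12)^n\leq|\mathbb Z^n\cap(\ve c+\ball(s))|\leq V(s+\tfrac12)^n.
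\label{eq:count}
\end{equation}
Indeed, a unit cube lies within distance $\sqrt n/2$ of its center. The unit cubes centered at the counted points therefore cover $\ve c+\ball(s-\frac12)$ and lie inside $\ve c+\ball(s+\frac12)$.

Second, if $\ve g$ is uniform modulo $q$ and $\ve v\in\mathbb Z^n$ is nonzero, then
\begin{equation}
\Pr(\ve v\in\Lambda)\leq\norm{\ve v}/q.
\label{eq:hash}
\end{equation}
To see this, pick $i$ with $v_i\neq0$ and fix all entries of $\ve g$ except $g_i$. At most $\gcd(v_i,q)\leq|v_i|$ residues $g_i$ solve the congruence.

\section{The compute-and-forward scheme}
User $k$ transmits
\begin{equation*}
\ve x_k=(\ve t_k+\ve d_k)/\beta_k,
\end{equation*}
so $\norm{\ve x_k}^2\leq nP$ for every message. As in \cite{NG}, \cite{ZG}, relay $m$ picks a scalar $\alpha_m$ and applies $Q_\Lambda$ to
\begin{equation}
\alpha_m\ve y_m-\sum_ka_{mk}\ve d_k=\sum_ka_{mk}\ve t_k+\tilde{\ve z}_m,
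\label{eq:decoder}
\end{equation}
where the equivalent noise is
\begin{equation}
\tilde{\ve z}_m:=\sum_k(\alpha_mh_{mk}-\beta_ka_{mk})\ve x_k+\alpha_m\ve z_m.
\label{eq:noise}
\end{equation}
Since $f_m\in\Lambda$, the relay can err only on the event
\begin{equation*}
F_m:=\{\norm{\tilde{\ve z}_m-\ve v}\leq\norm{\tilde{\ve z}_m}\text{ for some }\ve v\in\Lambda\setminus\{\ve 0\}\}.
\end{equation*}
This event is determined by $\ve g$, the inputs and the channel noise. It makes sense before any codebook is chosen.

Let $\tilde{\ve a}_m:=[\beta_1a_{m1},\ldots,\beta_Ka_{mK}]^T$. We take the usual coefficient $\alpha_m=P\ve h_m^T\tilde{\ve a}_m/(1+P\norm{\ve h_m}^2)$, for which
\begin{align*}
N_m&:=P\norm{\alpha_m\ve h_m-\tilde{\ve a}_m}^2+\alpha_m^2\\
&\phantom{:}=P\left(\norm{\tilde{\ve a}_m}^2-\frac{P(\ve h_m^T\tilde{\ve a}_m)^2}{1+P\norm{\ve h_m}^2}\right)>0.
\end{align*}
The rate expression of \cite{ZG} is then
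\begin{equation*}
r_k(\ve h_m,\ve a_m,\beta_{1:K}):=\frac12\log^+\frac{\beta_k^2P}{N_m}.
\end{equation*}
We begin with a single relay.

\begin{theorem}[{\cite[Thm.~1]{ZG}}]
\label{thm:one}
Suppose that $m$ is the only relay, and let $\beta_1,\ldots,\beta_K>0$. A tuple $(R_1,\ldots,R_K)$ is achievable with respect to $f_m$ if every nonzero $R_k$ satisfies
\begin{equation*}
R_k<r_k(\ve h_m,\ve a_m,\beta_{1:K}).
\end{equation*}
\end{theorem}

\begin{IEEEproof}
Put $\sigma:=\sqrt{N_m}$, so that $2^{R_k}\sigma<s_k$ whenever $R_k>0$. Multiplying all $\beta_k$ by a constant multiplies $\sigma$ and all $s_k$ by that constant, and is undone by rescaling the final lattice, codebooks and shifts. We may therefore assume
\begin{equation}
2^{R_k}(\sigma+2)<s_k-\tfrac12\quad\text{whenever }R_k>0.
\label{eq:slack}
\end{equation}
Let $q$ be the power of two with
\begin{equation}
V(\sigma+2)^n\leq q<2V(\sigma+2)^n.
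\label{eq:q}
\end{equation}
Draw $\ve g$ uniformly modulo $q$ and $\ve u_k$ uniformly from $\mathcal S_k$, independently of each other and of the noise. Put $\ve x_k:=\ve u_k/\beta_k$, and let $\mathcal A_k$ be the cell containing $\ve u_k$.

\emph{The noise is short.} The set $\mathcal S_k$ is invariant under permutations and sign changes of coordinates. Hence $\mathbb E\,\ve x_k\ve x_k^T=p_k\ve I$ with $p_k\leq P$. The inner product of any two of the independent vectors $\ve x_1,\ldots,\ve x_K,\ve z_m$ thus has second moment $O(n)$. Expand $\norm{\tilde{\ve z}_m}^2/n$ using \eqref{eq:noise}. By Chebyshev's inequality, the cross terms tend to $0$ and $\norm{\ve z_m}^2/n$ tends to $1$ in probability. As $\norm{\ve x_k}^2\leq nP$, the expansion is at most $N_m$ plus a term tending to $0$ in probability. So $\tilde{\ve z}_m\in\ball(\sigma+\frac12)$ with probability $1-o(1)$.

\emph{Decoding succeeds.} Fix $\tilde{\ve z}_m$ in this ball. By \eqref{eq:count}, at most $V(\sigma+1)^n$ integer points $\ve v$ satisfy $\norm{\tilde{\ve z}_m-\ve v}\leq\norm{\tilde{\ve z}_m}$, and each has norm at most $(2\sigma+1)\sqrt n$. Since $\ve g$ is independent of $\tilde{\ve z}_m$, \eqref{eq:hash} and \eqref{eq:q} give
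\begin{equation}
\Pr(F_m)\leq o(1)+(2\sigma+1)\sqrt n\left(\frac{\sigma+1}{\sigma+2}\right)^n\to0.
\label{eq:error}
\end{equation}

\emph{The cells are large.} Let $G_k$ be the event $|\mathcal A_k|<2^{nR_k}$, which is impossible if $R_k=0$. For every $\ve g$, the cells with fewer than $2^{nR_k}$ points contain at most $q2^{nR_k}$ points altogether. For $R_k>0$, \eqref{eq:count}, \eqref{eq:slack} and \eqref{eq:q} therefore give
\begin{equation}
\Pr(G_k)\leq\frac{q2^{nR_k}}{|\mathcal S_k|}\leq2\left(\frac{2^{R_k}(\sigma+2)}{s_k-\frac12}\right)^n\to0.
\label{eq:size}
\end{equation}

\emph{Fixing the code.} Let $0<\delta<1$. For large $n$, the event $F_m\cup G_1\cup\cdots\cup G_K$ has probability below $\delta$. Choose a value of $(\ve g,\mathcal A_1,\ldots,\mathcal A_K)$, of positive probability, given which this is still true. That value determines whether each $G_k$ occurs, so none does. Given that value, the $\ve u_k$ are independent and uniform on the cells $\mathcal A_k$, and the noise is unaffected. This is exactly the law of the scheme with codebooks \eqref{eq:codebook} and messages $\ve t_k=\ve u_k-\ve d_k$. Its rates are at least $R_k$ and its error probability is below $\delta$.
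\end{IEEEproof}

The equivalent noise of the final code may depend on the messages. The proof uses only its independence from the lattice before the cells are fixed. The same experiment serves any number of relays.

\begin{theorem}[{\cite[Thm.~2]{ZG}}]
\label{thm:many}
Let $\beta_1,\ldots,\beta_K>0$. A tuple $(R_1,\ldots,R_K)$ is achievable with respect to $f_1,\ldots,f_M$ if every nonzero $R_k$ satisfies
\begin{equation*}
R_k<\min_{m\in[1:M]}r_k(\ve h_m,\ve a_m,\beta_{1:K}).
\end{equation*}
\end{theorem}

\begin{IEEEproof}
Take $\sigma:=\max_m\sqrt{N_m}$ in the preceding proof. Then \eqref{eq:error} holds for every $m$, and \eqref{eq:size} is unchanged. In the last step, replace $F_m$ by $F:=F_1\cup\cdots\cup F_M$.
\end{IEEEproof}

This completes the proof of both theorems. Nothing below is needed for it.

\begin{remark}
\label{rem:sum}
The relays obtain $\sum_ka_{mk}\ve t_k$ itself, as the theorems in \cite{ZG} assert. The decoder in \cite{ZG} finds $\sum_ka_{mk}\tilde{\ve t}_k$, where in our notation
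\begin{equation}
\tilde{\ve t}_k:=\ve t_k-Q_{\Lambda_k^s}(\ve t_k+\ve d_k)
\label{eq:tilde}
\end{equation}
and $\Lambda_k^s$ is a shaping lattice. The desired sum is deduced there from the injectivity of $\ve t_k\mapsto\tilde{\ve t}_k$, which does not suffice. Take $\Lambda=\mathbb Z$, $\Lambda_1^s=\Lambda_2^s=3\mathbb Z$ and $(d_1,d_2)=(1,0)$. The message pairs $(1,1)$ and $(-1,0)$ have different sums, yet both give $\tilde t_1+\tilde t_2=-1$. The later paper \cite{ZG2} asks instead for the sum modulo the finest shaping lattice. Example 3 treats that formulation.
\end{remark}

\begin{remark}
Individual power constraints $P_k>0$ are covered by replacing $h_{mk}$ with $h_{mk}\sqrt{P_k/P}$.
\end{remark}

\section{Examples}

\textbf{Example 1: A two-user multiple access channel.}

The shifts cannot be dropped from our scheme. Let $\ve h=[1,1]^T$, $\ve a=[1,2]^T$ and $\beta_1=\beta_2=1$. Then
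\begin{equation*}
r_1=r_2=\frac12\log^+\frac{1+2P}{5+P},
\end{equation*}
which is positive for $P>4$. If $\ve d_1=\ve d_2=\ve 0$, the codebooks coincide. Exchanging two distinct messages then preserves the law of $\ve y$ but changes $\ve t_1+2\ve t_2$. Every decoder errs with probability at least $\frac12(1-1/|\mathcal C_1|)$.

\textbf{Example 2: The integer-forcing receiver.}

Suppose that one receiver sees $\ve y_1,\ldots,\ve y_M$, with independent noises and channel matrix $\ve H$. It decodes $K$ combinations with linearly independent coefficient vectors $\ve a_1,\ldots,\ve a_K$. In \eqref{eq:decoder}, replace $\alpha_m\ve y_m$ by $\sum_jb_{mj}\ve y_j$ with $\ve b_m=P(\ve I+P\ve H\ve H^T)^{-1}\ve H\tilde{\ve a}_m$. The equivalent noise is again a fixed linear combination of the inputs and white Gaussian noise, so the proof applies with
\begin{align*}
N_m&=P\norm{\ve H^T\ve b_m-\tilde{\ve a}_m}^2+\norm{\ve b_m}^2\\
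&=P\tilde{\ve a}_m^T(\ve I+P\ve H^T\ve H)^{-1}\tilde{\ve a}_m.
\end{align*}
The combinations determine all messages. Hence every sum rate below $\sum_k\min_m\frac12\log^+(\beta_k^2P/N_m)$ is achievable, which recovers \cite[Thm.~3]{ZG}.

\textbf{Example 3: Voronoi codebooks.}

Some applications need the group structure of nested lattice codes. The same congruence supplies it, if we enlarge the modulus. Write $[\ve x]\bmod\Lambda=\ve x-Q_\Lambda(\ve x)$, breaking ties by the lexicographically least remainder. The set of remainders is the Voronoi region. It contains exactly one shortest point of each coset.

\begin{theorem}
\label{thm:voronoi}
Let $\beta_1,\ldots,\beta_K>0$ and $\delta>0$, and suppose that $0<R_k<\min_mr_k(\ve h_m,\ve a_m,\beta_{1:K})$ for all $k$. For large $n$ there are a lattice $\Lambda$, sublattices $\Lambda_k^s$ forming a chain, with Voronoi regions $\mathcal V_k^s$, and fixed vectors $\ve d_k$ with the following properties. The codebooks $\mathcal C_k=\Lambda\cap\mathcal V_k^s$ have rates at least $R_k$. The inputs
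\begin{equation*}
\ve x_k=([\ve t_k+\ve d_k]\bmod\Lambda_k^s)/\beta_k
\end{equation*}
satisfy $\mathbb E\norm{\ve x_k}^2\leq nP$. With probability above $1-\delta$, every relay $m$ recovers $\sum_ka_{mk}\tilde{\ve t}_k$, with $\tilde{\ve t}_k$ as in \eqref{eq:tilde}.
\end{theorem}

We use the collision estimate behind the leftover hash lemma \cite{ILL}, a standard doubling argument for covering radii (see \cite{GMR}), and discrete dithers as in \cite{QFH}.

\begin{IEEEproof}
Since $r_k$ is continuous in $P$, it suffices to obtain error probability at most $5K\epsilon$ and power at most $(1+15K\epsilon)P$ for each fixed $0<\epsilon<1/(8K)$. Keep the parameters from the proof of Theorem~\ref{thm:many}, and let $\eta_n\to0$ be the probability of $F$ in that proof.

Let $q_k$ be the largest power of two not exceeding $\epsilon|\mathcal S_k|$. By \eqref{eq:size}, $q_k/q\geq2^{nR_k}$ for large $n$. Draw $\ve g$ uniformly modulo $\max_kq_k$, and put $\Lambda=\Lambda(\ve g,q)$ and $\Lambda_k^s=\Lambda(\ve g,q_k)$. All the moduli are powers of two, so these lattices form a chain and $\ve g$ is uniform modulo each modulus.

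Let $\theta_k$ be the fraction of residues modulo $q_k$ taken by $\ve g^T\ve u$ for $\ve u\in\mathcal S_k$. For independent uniform $\ve u,\ve u'\in\mathcal S_k$, the Cauchy--Schwarz inequality gives
\begin{equation*}
1/\theta_k\leq q_k\Pr(\ve u-\ve u'\in\Lambda_k^s\mid\ve g).
\end{equation*}
The difference $\ve u-\ve u'$ is zero with probability $1/|\mathcal S_k|$. If it has an odd entry, it lies in $\Lambda_k^s$ with probability $1/q_k$ over $\ve g$. By \eqref{eq:count}, applied to $\ball(s_k)$ and to a translate of $\ball(s_k/2)$, all its entries are even with probability at most $((s_k+1)/(2s_k-1))^n$. Using \eqref{eq:hash} for the nonzero even differences, we get
\begin{equation*}
\mathbb E[1/\theta_k]\leq\epsilon+1+2s_k\sqrt n\left(\frac{s_k+1}{2s_k-1}\right)^n\leq1+2\epsilon
\end{equation*}
for large $n$, because $s_k>2$ by \eqref{eq:slack}. Now $1-\theta_k\leq1/\theta_k-1$, so by Markov's inequality at least half of all $\ve g$ satisfy $\sum_k(1-\theta_k)\leq4K\epsilon$. Fix one of them with $\Pr(F\mid\ve g)\leq2\eta_n$.

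As $\theta_k>\frac12$, every residue modulo $q_k$ is a sum of two residues taken on $\mathcal S_k$. It is therefore taken on $\mathbb Z^n\cap\ball(2s_k)$. Thus $\Lambda_k^s$ and $\Lambda$ have indices $q_k$ and $q$ in $\mathbb Z^n$, and $|\mathcal C_k|=q_k/q$. Moreover, the $q_k$ points of $\mathcal T_k:=\mathbb Z^n\cap\mathcal V_k^s$ lie in $\ball(2s_k)$, and a fraction $\theta_k$ of them lie in $\mathcal S_k$.

Draw the $\ve d_k$ independently and uniformly from $\mathcal T_k$. The vectors $\beta_k\ve x_k$ are then independent and uniform on $\mathcal T_k$, and each value has probability $1/q_k\leq(2/\epsilon)/|\mathcal S_k|$. Comparing with the uniform law on $\prod_k\mathcal S_k$, the probability that $F$ occurs or some $\beta_k\ve x_k$ lies outside $\mathcal S_k$ is at most
\begin{equation*}
4K\epsilon+2(2/\epsilon)^K\eta_n\leq5K\epsilon
\end{equation*}
for large $n$. Fix values of the $\ve d_k$ that preserve this bound. Since $\norm{\ve x_k}^2\leq4nP$ always, we have $\mathbb E\norm{\ve x_k}^2\leq(1+15K\epsilon)nP$. Finally, $\beta_k\ve x_k=\tilde{\ve t}_k+\ve d_k$ with $\tilde{\ve t}_k\in\Lambda$. So \eqref{eq:decoder} holds with $\tilde{\ve t}_k$ in place of $\ve t_k$, and all relays succeed outside $F$.
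\end{IEEEproof}

Reducing the decoded point modulo the finest $\Lambda_k^s$ gives the function required in \cite{ZG2}. Alternatively, regard $\tilde{\ve t}_k$ as the message. It is uniform on $\Lambda\cap(\mathcal V_k^s-\ve d_k)$, so for positive rates Theorem~\ref{thm:many} also holds with shifted Voronoi regions in place of balls.

\begin{thebibliography}{99}

\bibitem{NG}
B.~Nazer and M.~Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{ZG}
J.~Zhu and M.~Gastpar, ``Asymmetric compute-and-forward with CSIT,'' arXiv:1401.3189, 2014.

\bibitem{EZ}
U.~Erez and R.~Zamir, ``Achieving $\frac12\log(1+\mathrm{SNR})$ on the AWGN channel with lattice encoding and decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.

\bibitem{OE}
O.~Ordentlich and U.~Erez, ``A simple proof for the existence of `good' pairs of nested lattices,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016, arXiv:1209.5083.

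\bibitem{Lim}
S.~H. Lim, C.~Feng, A.~Pastore, B.~Nazer, and M.~Gastpar, ``A joint typicality approach to algebraic network information theory,'' arXiv:1606.09548.

\bibitem{Pastore}
A.~Pastore, S.~H. Lim, C.~Feng, B.~Nazer, and M.~Gastpar, ``A unified discretization approach to compute--forward: From discrete to continuous inputs,'' arXiv:2110.00132.

\bibitem{CDL}
A.~Campello, D.~Dadush, and C.~Ling, ``AWGN-goodness is enough: Capacity-achieving lattice codes based on dithered probabilistic shaping,'' arXiv:1707.06688.

\bibitem{YAG}
M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{KM}
J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.

\bibitem{Rogers}
C.~A. Rogers, ``Existence theorems in the geometry of numbers,'' \emph{Ann. of Math.}, vol.~48, 1947.

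\bibitem{Loeliger}
H.-A. Loeliger, ``Averaging bounds for lattices and linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.

\bibitem{Wilson}
M.~P. Wilson, K.~Narayanan, H.~Pfister, and A.~Sprintson, ``Joint physical layer coding and network coding for bi-directional relaying,'' arXiv:0805.0012.

\bibitem{ZG2}
J.~Zhu and M.~Gastpar, ``Gaussian multiple access via compute-and-forward,'' arXiv:1407.8463.

\bibitem{ILL}
R.~Impagliazzo, L.~A. Levin, and M.~Luby, ``Pseudo-random generation from one-way functions,'' in \emph{Proc. ACM STOC}, 1989.

\bibitem{GMR}
V.~Guruswami, D.~Micciancio, and O.~Regev, ``The complexity of the covering radius problem,'' \emph{Comput. Complexity}, vol.~14, 2005.

\bibitem{QFH}
R.~Qi, C.~Feng, and Y.-C. Huang, ``A simpler proof for the existence of capacity-achieving nested lattice codes,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2017.

\end{thebibliography}

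\end{document}
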